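# Offline observers for timed automata beyond reinitialized observations: one surviving clock versus two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially observed timed automata and *delay observers*: finite offline observers that measure only the time since the last observed event, on a grid of step $1/N$. We ask whether some resolution $N$, not given in advance, suffices to keep prescribed $m$-tuples of states from appearing together in an estimate. Diagnosis and strong detectability are tasks of this kind with $m=2$.

Fix $m$, and suppose that each observable transition leaves at most one clock unreset, as in every one-clock automaton. We prove that one resolution $N_0=O((|G|M)^m)$ solves every such task that is solvable at any resolution. Here $|G|$ counts states and transitions and $M$ is the largest constant. The exponent of $|G|$ is optimal for $m\ge2$. The existence of a delay observer is then PSPACE-complete, and it is decidable in polynomial time for a fixed number of clocks and unary constants. If two clocks may survive an observation, existence is undecidable, even with two clocks in total, one event, and no unobservable transitions.

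## I. Introduction

For logical discrete event systems (DES), a finite observer can always be computed offline. Diagnosis [2] and detectability [3] rest on this fact. For timed automata [4], the general estimators work online and store sets of clock values whose size may grow without bound [5], [6].

Offline observers are available when each observation erases the timing history. This happens in real-time automata [7]. It also happens in the one-clock model of Gao, Lefebvre, Seatzu, Li and Giua [1] under their assumption of *reinitialized observations* (RO): every observable transition resets the clock. Their observer is a finite structure that only needs to know which interval contains the time since the last observed event. They leave multiple clocks and diagnosis to future work.

Without RO, an observer of this form generally loses information, although it may keep enough for a given task. Shorter intervals help, but rounding errors can add up over arbitrarily many observations. The designer therefore needs to know whether any resolution is sufficient, and when to stop refining.

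Earlier synthesis results fix the granularity. Bouyer, Chevalier and D'Souza [8] decide the existence of deterministic and event-recording diagnosers with given resources. Diagnosis with a given digital clock is treated in [9]. Clemente, Lasota and Piórkowski [10] decide separability by deterministic timed automata with a given number of clocks and integer constants. Leaving a resource unspecified often causes undecidability. Examples are the sampling rate of a controller [11], and the number of clocks in determinization and synthesis, even for one-clock inputs [12], [13].

Accumulation of small errors is also the subject of robust reachability [14], [15], where all clocks or all guards are perturbed. Rounding of observed delays behaves differently, because it creates slack only in certain constraints (Example 3).

This paper determines how many clocks may survive an observation before the existence of such an observer becomes undecidable. For tasks on $m$-tuples of states, with $m$ fixed, we obtain the following.

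- **One surviving clock.** A polynomial resolution is as good as any other, and existence is PSPACE-complete (Theorem 3). The plant may have any number of clocks and arbitrary unobservable cycles.
- **The model of [1] without RO.** For one-clock plants the resolution bound also holds among observers with finitely many intervals. Their existence is decidable in polynomial time for unary constants (Theorem 4).
- **Two surviving clocks.** Existence is undecidable for $m=2$, and the resolution has no computable bound (Theorem 5). Separability by event-recording automata of unspecified granularity is undecidable as a consequence (Corollary 1).

The results concern observers whose only timer restarts at each observed event, and tasks that ask for small estimates. They do not address opacity, exact estimation, or observers with a global clock.

The central step is an exact translation of rounding into difference constraints, some of which are relaxed by $1/(N-1)$. We analyze these constraints with three known ideas: digitization [16], the passage from flows to distance automata of Colcombet, Fijalkow and Ohlmann [17] (see also [18]), and Bojańczyk's game for limitedness [19]. The undecidability proof uses a principle familiar from perturbed machines [20]: a finite computation tolerates small errors, while an unbounded one need not.

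Section II gives the model and Section III states the problem. Section IV constructs a conflict graph, and Section V analyzes its paths. Section VI proves the main theorems, and Section VII concludes.

## II. Background

For an integer $N\ge1$, an *$N$-cell* is a set $\{k/N\}$ or $(k/N,(k+1)/N)$ with $k\in\mathbb Z$. A *region* is a $1$-cell.

**Definition 1.** A *timed finite automaton* (TFA) is a tuple $G=(X,E,C,\Delta,\Gamma,Reset,X_0)$. It has finite sets of states $X$, events $E=E_o\,\dot\cup\,E_{uo}$, clocks $C$ and transitions $\Delta$, and a set $X_0\subseteq X$ of initial states. Each transition has a source, an event and a target. For each transition and each clock:

- $\Gamma$ gives a guard, which is an interval with endpoints in $\mathbb N\cup\{\infty\}$;
- $Reset$ gives either $id$ or a nonempty interval with endpoints in $\mathbb N$.

We write $|G|=|X|+|\Delta|$, and we let the integer $M\ge1$ bound all finite endpoints. $\square$

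All clocks start at $0$ and advance at rate $1$. A transition may fire when every clock satisfies its guard. A clock marked $id$ keeps its value and is said to *survive*. Every other clock takes an arbitrary value in its reset interval. The model of [1] is the case of one clock and closed intervals.

An *evolution* is a finite sequence of delays and firings starting in $X_0$. Its *observation* is
$$w=d_1e_1\cdots d_ne_nd_{n+1}.$$
Here $e_1,\dots,e_n$ are its events in $E_o$, and the $d_i\ge0$ are the delays before, between and after them.

**Assumption RO($k$).** At most $k$ clocks survive each observable transition. $\square$

The surviving clocks may depend on the transition. Assumption RO of [1] is RO(0), and every one-clock TFA satisfies RO(1).

## III. Problem Statement

Number the $N$-cells of $\mathbb R_{\ge0}$ as $0,1,2,\dots$ in increasing order, and let $H\in\mathbb N\cup\{\infty\}$. The *reading* of $w$ is
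$$[w]_{N,H}=\tau^{k_1}e_1\cdots\tau^{k_n}e_n\tau^{k_{n+1}},$$
where $k_i$ is the minimum of $2NH+1$ and the number of the cell of $d_i$. Thus all delays above $H$ are read alike.

**Definition 2.** A *delay observer* with *resolution* $N$ and *horizon* $H$ is a complete deterministic finite automaton $O$ over $E_o\cup\{\tau\}$ whose states are labeled by subsets of $X$. Its *estimate* $O(w)$ is the label of the state reached on $[w]_{N,H}$. $\square$

A finite horizon gives a table on finitely many intervals, as in [1], and every such table with rational endpoints arises in this way. An infinite horizon also allows ultimately periodic tables. These can be needed even under RO, since an unobservable cycle can make the parity of a long delay relevant. From now on, "observer" means delay observer.

**Definition 3.** A *task of order $m$* is a pair $(\mathcal F,X_f)$ with $\mathcal F\subseteq X^m$ and $X_f\subseteq X$. The *age* of an evolution is the number of its observable transitions with target in $X_f$. An observer $O$ *solves the task with lag $K$* if the following hold for every evolution, with observation $w$ and final state $x_1$:

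1. $x_1\in O(w)$;
2. if the age is at least $K$, no tuple $(x_1,\dots,x_m)\in\mathcal F$ has all its entries in $O(w)$. $\square$

Lag $0$ requires the listed states to be told apart at all times. Diagnosis, with delay counted in observed events, uses a set $X_f$ of faulty states closed under transitions and $\mathcal F=X_f\times(X\setminus X_f)$. Strong detectability uses $X_f=X$ and all pairs of distinct states.

The two *existence problems* ask whether some observer solves a given task with lag $0$, and whether some observer solves it with some lag.

**Example 1.** A one-clock TFA has two components and no resets. Both generate $a^*c$, with both events observable. The guard of $c$ is $[0,1]$ in one component and $[2,2]$ in the other. Exact observations distinguish the two final states. No observer does, because $n$ delays of length $1/n$ and $n$ delays of length $2/n$ have the same reading when $n>2N$. $\square$

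**Definition 4.** An *$(N,H,K)$-conflict* is an $m$-tuple of evolutions with the same reading $[\cdot]_{N,H}$, whose final states form a tuple of $\mathcal F$, and whose first member has age at least $K$. $\square$

A conflict remains a conflict if $H$ or $K$ is decreased, or if $N$ is replaced by a divisor.

**Proposition 1.** *For every TFA and all $N,H$, one can construct an observer $O_{N,H}$ such that, for every task and lag $K$, the following are equivalent:*

1. *some observer with resolution $N$ and horizon $H$ solves the task with lag $K$;*
2. *there is no $(N,H,K)$-conflict;*
3. *$O_{N,H}$ solves the task with lag $K$.*

*For fixed $m$, condition 2 is decidable in polynomial space. It is decidable in polynomial time if, in addition, $|C|$ is fixed and all finite numbers are given in unary.*

*Proof.* Add a timer that is reset at every observable event and whenever it reaches $1/N$. Take the region automaton [4] of granularity $1/N$. Label a move by $\tau$ when the timer leaves $0$ or reaches $1/N$, keep the observable events, and hide all other moves. For finite $H$, a counter hides each $\tau$ beyond the first $2NH+1$ of a delay. The resulting finite automaton $Z$ generates exactly the readings of evolutions, together with their final states. Let $O_{N,H}$ be its subset automaton, labeled by these states.

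Every observer satisfying Definition 3(1) includes all final states of a conflict in one estimate, so 1 implies 2. Each state in $O_{N,H}(w)$ ends an evolution with the same reading as $w$, so 2 implies 3. Clearly 3 implies 1.

Condition 2 is a reachability question in $m$ synchronized copies of $Z$ with a counter up to $K$. Apart from its horizon counter, $Z$ has $|X|(NM)^{|C|}2^{O(|C|\log(|C|+1))}$ states. This gives both complexity bounds. $\square$

The remaining difficulty is the quantification over $N$.

## IV. Conflict graph

In Sections IV and V we assume RO(1) and fix a task of order $m$.

A *mode* is an initial state, an observable transition, or a *final copy* of a state of $X$. Modes describe the start of an evolution, its observed events, and its end. Each carries a value
$$\theta\in\Theta=[0,M]\cup\{M+1\}.$$
For a transition with a surviving clock, $\theta$ is the value of that clock, replaced by $M+1$ if it exceeds $M$. In all other cases $\theta=0$.

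**Definition 5.** Let $\mu$ be a non-final mode and $\mu'$ a non-initial mode. The set $Step(\mu,\mu')$ contains $(\theta,d,\theta')$ if $G$ can do the following.

- It starts in the state given by $\mu$. If $\mu$ is a transition, its surviving clock has value $\theta$ and the other clocks have some values in their reset intervals. If $\mu$ is initial, all clocks are $0$.
- It runs for time $d$ using only unobservable transitions.
- It then fires $\mu'$, or stops in the state $\mu'$ if that mode is final, and the resulting value is $\theta'$. $\square$

Guards do not distinguish values above $M$, and reset values can be chosen independently of the past. Hence evolutions correspond to chains of steps from an initial mode to a final mode.

For a triple $(\theta,d,\theta')$, put $(v_1,v_2,v_3)=(\theta,d,-\theta')$. Its *six sums* are $v_i+\dots+v_j$ for $1\le i\le j\le3$. A *type* is a maximal set of triples on which each of the six sums stays in one region. The next lemma is an instance of invariance under timed automorphisms [21].

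**Lemma 1.** *(a) Each $Step(\mu,\mu')$ is a union of types.*

*(b) Suppose that $(\theta,d,\theta')$ belongs to a type $T$ and that $\tilde\theta$ lies in the $N$-cell of $\theta$. Then $T$ contains a triple $(\tilde\theta,\tilde d,\tilde\theta')$ with $\tilde d,\tilde\theta'$ in the $N$-cells of $d,\theta'$.*

*Proof.* The six sums are the differences of the four instants $-\theta,\ 0,\ d,\ d-\theta'$.

(a) For two triples of one type, these instants have the same integer parts and the same order of fractional parts. So some increasing bijection $h$ of $\mathbb R$, with $h(0)=0$ and $h(t+1)=h(t)+1$, maps one quadruple to the other. Describe each clock by its origin, that is, the current time minus its value. Guards, resets and truncation only compare differences of times and origins with integers. Applying $h$ to all times and origins therefore maps a step to a step.

(b) Apply to the four instants an increasing bijection $h$ with $h(0)=0$, $h(-\theta)=-\tilde\theta$ and $h(t+1/N)=h(t)+1/N$. It preserves the $N$-cell of every difference. $\square$

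Given a type $T$, let $z_i$ be $v_i$ minus the lower endpoint of its region. Call $i$ *free* if that region is open. On $T$ we have $0<z_i<1$ for free $i$, and $z_i=0$ otherwise.

**Definition 6.** For $\varepsilon\ge0$, the polyhedron $T[\varepsilon]$ is defined by the twelve bounds that place each of the six sums in the closure of its region, with one change. If all three indices are free:

- a bound $z_1+z_2+z_3\ge1$ is replaced by $z_1+z_2+z_3\ge1-\varepsilon$;
- a bound $z_1+z_2+z_3\le2$ is replaced by $z_1+z_2+z_3\le2+\varepsilon$.

These bounds are *soft*. All others are *hard*. $\square$

**Example 2.** Let a clock run without reset inside $(0,1)$, so that $0<\theta<\theta'=\theta+d<1$. Then $z_3=1-\theta'$ and $z_1+z_2+z_3=1$. In $T[\varepsilon]$ this equality becomes $\theta+d\le\theta'\le\theta+d+\varepsilon$. $\square$

**Example 3.** Suppose that one evolution satisfies $d_1+d_2=d_3+d_4=\dots=1$ and another satisfies $d_2+d_3=d_4+d_5=\dots=1$. If corresponding delays share their $N$-cells, then $d_1,d_3,d_5,\dots$ all lie in one cell. Arbitrarily small additive noise would let them drift across $(0,1)$. This is why bounds with two free terms must be hard. $\square$

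Let $N\ge2$ and $L=N-1$. The $N$ open cells inside a region $(k,k+1)$ correspond to the $N$ multiples of $1/L$ in its closure. Accordingly, define
$$\chi\big((k,k+1),\,k+\tfrac jL\big)=\big(k+\tfrac jN,\;k+\tfrac{j+1}N\big)\quad(0\le j\le L),\qquad \chi(\{k\},k)=\{k\}.$$

**Lemma 2.** *(a) There is a map $\psi:\mathbb R\to\mathbb R$ that is constant on $N$-cells and sends each region into its closure. Applied coordinatewise, it sends every type $T$ into $T[1/L]$.*

*(b) Let the coordinates of $T$ have regions $r,s,r'$. If $(\theta,d,\theta')\in T[1/L]$ consists of multiples of $1/L$, then $T$ meets the box $\chi(r,\theta)\times\chi(s,d)\times\chi(r',\theta')$.*

*Proof.* (a) Let $\operatorname{mid}(z)$ be the midpoint of the $N$-cell of $z$. For $k\in\mathbb Z$ and $0<z<1$, put
$$\psi(k)=k,\qquad \psi(k+z)=k+\frac{N\operatorname{mid}(z)-1/2}{L}.$$
This map is nondecreasing and odd, and it commutes with integer shifts. Thus $u+v\le k$ implies $\psi(u)\le\psi(k-v)=k-\psi(v)$, and likewise for lower bounds. So all bounds with at most two free terms are preserved.

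Now let all indices be free, and let $z_1+z_2+z_3\le b$ with $b\in\{1,2\}$; the case $b=3$ is trivial. If every $Nz_i$ is an integer, then $\sum N\operatorname{mid}(z_i)\le Nb$. Otherwise $\sum\lfloor Nz_i\rfloor\le Nb-1$, and so $\sum N\operatorname{mid}(z_i)\le Nb+1/2$. In both cases
$$\sum_i\psi(z_i)\le\frac{Nb-1}{L}=b+\frac{b-1}{L},$$
as required. Lower bounds follow by replacing each $z_i$ with $1-z_i$.

(b) The map $\chi$ commutes with negation. So the given point has coordinates $z_i=j_i/L$, and the box $B$ is given by $j_i/N<z_i<(j_i+1)/N$ for free $i$.

Consider a sum with $p\ge1$ free terms. Let $J$ be the sum of their $j_i$, and let $[a,b]$ be the closure of its region in the $z$-coordinates. Then $a\le p-1$ and $b\ge1$. Hard bounds give $aL\le J\le bL$. Soft bounds give $J\ge L-1$ for $(p,a)=(3,1)$, and $J\le2L+1$ for $(p,b)=(3,2)$. In every case
$$aN-p<J<bN.$$
On $B$ the sum takes all values in $(J/N,(J+p)/N)$. Hence each condition defining $T$ holds somewhere on $B$.

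It remains to satisfy the conditions together. Those with at most one free term hold throughout $B$. If at most two indices are free, all remaining conditions coincide. If all are free and the region of $z_1+z_2+z_3$ is not $(1,2)$, the condition on this total implies those on $z_1+z_2$ and $z_2+z_3$.

Suppose finally that the total must lie in $(1,2)$. A pair with $J\ne L$ stays on one side of $1$ throughout $B$, so its condition holds on all of $B$. If both pairs are of this kind, we are done. Otherwise consider the center of $B$. There each pair with $J=L$ sums to $1$, so the total lies in $(1,2)$. Small independent changes of $z_1$ and $z_3$ satisfy both pair conditions and keep the total in $(1,2)$. $\square$

**Definition 7.** The vertices of the *conflict graph* $\mathcal G$ are the tuples $(\mu_c,r_c)_{c=1}^m$, where $\mu_c$ is a mode and $r_c\subseteq\Theta$ is a region.

An edge from $(\mu_c,r_c)_c$ to $(\mu'_c,r'_c)_c$ requires the $\mu'_c$ to be all final, or all transitions with the same event. It is labeled by a region $s$ and by types $T_c\subseteq Step(\mu_c,\mu'_c)$ whose coordinates have regions $r_c,s,r'_c$. It is *marked* if $\mu'_1$ is a transition with target in $X_f$.

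A path is *accepting* if it leads from initial modes to final modes that form a tuple of $\mathcal F$. $\square$

The graph may have infinitely many edges, but it has at most
$$Q=\big((2|X|+|\Delta|)(2M+2)\big)^m$$
vertices. It does not depend on $N$, and it is used only in the proofs.

## V. Dynamics of the conflict graph

Consider a path $\pi$ with $n$ edges. Introduce variables $\theta_i^c$ for $0\le i\le n$ and $d_i$ for $1\le i\le n$. The system $S(\pi,\varepsilon)$ confines each variable to the closure of its region by hard bounds. For each type $T_c$ on edge $i$, it also requires
$$(\theta^c_{i-1},d_i,\theta_i^c)\in T_c[\varepsilon].$$
We call $\pi$ *$\varepsilon$-feasible* if this system has a real solution.

A *corner* of $\pi$ is an integer solution of the hard bounds. It *violates* a soft bound if it fails that bound for $\varepsilon=0$. Since each $z_i$ is then $0$ or $1$, a violation has size exactly $1$.

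**Lemma 3.** *Let $L\ge1$ be an integer. If $\pi$ is $1/L$-feasible, there is a list of $L$ corners in which each soft bound is violated at most once. Conversely, if each soft bound is violated at most $b$ times in a list of $k$ corners, their average solves $S(\pi,b/k)$.*

*Proof.* The second statement follows by linearity. For the first, take a solution and put $t_i=d_1+\dots+d_i$ and $\rho_i^c=t_i-\theta_i^c$. In these variables, each hard bound has the form $v-u\le k$ and each soft bound has the form $v-u\le k+1/L$, with $k\in\mathbb Z$.

For $l=0,\dots,L-1$, replace every such variable $v$ by $\lfloor v+l/L\rfloor$. This preserves the hard bounds. For a soft bound,
$$\lfloor v+l/L\rfloor-k\le\lfloor u+(l+1)/L\rfloor,$$
and the right side equals $\lfloor u+l/L\rfloor$ for all but one $l$. $\square$

**Theorem 1.** *Assume RO(1) and let $N\ge2$. An $(N,\infty,K)$-conflict exists if and only if some accepting path with at least $K$ marked edges is $1/(N-1)$-feasible.*

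*Proof.* *(only if)* Split the $m$ evolutions into steps. Their modes, regions and types give an accepting path with at least $K$ marked edges. Apply $\psi$ to all values and delays. Corresponding delays share a cell, so they have the same image. By Lemma 2(a), the images solve the system.

*(if)* Put $L=N-1$. Applying both parts of Lemma 3 gives a solution in multiples of $1/L$. Use $\chi$ to assign an $N$-cell to each variable.

Fix $c$. By Lemma 2(b), each edge admits a step in $T_c$ whose three coordinates lie in the assigned cells. By Lemma 1(b), such a step can start at any value in the first of these cells. Starting from $\theta_0^c=0$, we can therefore chain the steps into an evolution. The cells assigned to the delays do not depend on $c$, so the $m$ evolutions form a conflict. $\square$

It remains to understand when accepting paths are feasible for arbitrarily small $\varepsilon$. The path may depend on $\varepsilon$.

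Let $\operatorname{cut}(\pi)$ be the least size of a set $Y$ of edge positions such that every corner violates a soft bound at some position of $Y$. If there is no such set, let $\operatorname{cut}(\pi)=\infty$.

**Lemma 4.** *Let $L,k\ge1$ be integers. If $\pi$ is $1/L$-feasible, then $\operatorname{cut}(\pi)\ge L/(2m)$. If $\operatorname{cut}(\pi)\ge k$, then $\pi$ is $(2^{2m+1}/k)$-feasible.*

*Proof.* An edge has at most $2m$ soft bounds. So one position accounts for at most $2m$ of the $L$ corners from Lemma 3, which proves the first statement.

For the second, build a layered network. The nodes of layer $i$ are the integer choices of $(\theta_i^c)_c$ within their bounds. There is one arc for each integer choice of $((\theta_{i-1}^c)_c,d_i,(\theta_i^c)_c)$ satisfying the hard bounds of edge $i$. Its capacity is $1$ if it violates a soft bound, and $\infty$ otherwise. Paths from the first layer to the last are exactly the corners.

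The positions of the arcs in a cut of finite capacity form an admissible set $Y$. Hence every cut has capacity at least $k$. The integral max-flow min-cut theorem gives $k$ corners that together use each unit arc at most once. Each position has at most $2^{2m+1}$ arcs, so Lemma 3 applies with $b=2^{2m+1}$. $\square$

The next lemma adapts the game of [19]. We include the proof because we need a bound that is linear in the number of vertices.

Let $D$ be a finite set with subsets $D_0,D_1$. Consider a graph with at most $Q$ vertices, some initial and some accepting. Let each edge carry a set of *moves* $(q,b,q')\in D\times\{0,1\}\times D$, where $b$ is the cost. A *chain* along a path starts in $D_0$ and takes one move from each edge, with matching endpoints. The *value* of a path is the least cost of a chain ending in $D_1$, or $\infty$ if there is none.

**Lemma 5.** *There is a number $\kappa$, computable from $|D|$, with the following property. If the values of the paths from initial to accepting vertices have a finite bound, then they are at most $\kappa Q$.*

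*Proof.* Identify parallel edges with the same moves, so that the graph is finite. In the following game, Player 1 builds a path from an initial vertex. Player 2 maintains a set $P\subseteq D$, initially $D_0$. After each edge she selects some of its moves with sources in $P$, and their targets form the new $P$. She wins if:

1. $P$ meets $D_1$ whenever the current vertex is accepting;
2. no infinite chain of selected moves has infinite cost.

Suppose that the values are bounded by $B$. Let $c_i(q)$ be the least cost of a chain ending at $q$ after the first $i$ edges. Player 2 wins by selecting the moves with $c_{i-1}(q)+b=c_i(q')\le B$. Indeed, $P$ is then $\{q:c_i(q)\le B\}$, and every selected chain costs at most $B$.

Condition 2 is $\omega$-regular. It is therefore recognized by a deterministic parity automaton whose number $a$ of states is computable from $|D|$. Parity games have positional winning strategies; see [22] for both facts. So Player 2 has a winning strategy that depends only on the current vertex, $P$, the parity state, and the edge just chosen.

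Play this strategy along a path ending at an accepting vertex. By condition 1, some selected chain ends in $D_1$. Put $\kappa=a\,|D|\,2^{|D|}$, and suppose that this chain costs more than $\kappa Q$. Then two of its moves of cost $1$ start with the same vertex, set $P$, parity state and element of $D$. Player 1 can repeat the part between them forever, contradicting condition 2. $\square$

**Theorem 2.** *There is a computable integer $N_0$, at most $c_mQ$ with $c_m$ depending only on $m$, such that the following holds for all $N\ge N_0$.*

*If some accepting path of $\mathcal G$ is $1/(N-1)$-feasible, then for every $\varepsilon>0$ some accepting path is $\varepsilon$-feasible. If the first path has at least $N_0$ marked edges, the second can be chosen with arbitrarily many.*

*Proof.* Code the nodes in each layer of the network of Lemma 4 by elements of $\{0,1\}^m$. Let $D$ consist of the subsets of $\{0,1\}^m$. On an edge, a subset may move at cost $0$ to its set of successors under all arcs. It may also move at cost $1$ to its set of successors under the arcs of infinite capacity. Let $D_0$ contain only the full set and $D_1$ only the empty set. The value of $\pi$ is then $\operatorname{cut}(\pi)$.

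For the statement on marked edges, add one element to $D$, $D_0$ and $D_1$. It moves to itself at cost $1$ on marked edges and at cost $0$ on the others. The value becomes the minimum of $\operatorname{cut}(\pi)$ and the number of marked edges.

Take $\kappa$ valid for both constructions and put $N_0=2m\kappa Q+2$. By Lemma 4, the given path has value greater than $\kappa Q$. By Lemma 5, the values of accepting paths have no finite bound. The second part of Lemma 4 completes the proof. $\square$

## VI. State estimation of TFA

### A. One surviving clock

**Theorem 3.** *Fix $m$. For every TFA satisfying RO(1), one can compute $N_0=O((|G|M)^m)$ such that, for every task of order $m$ and every $N\ge N_0$:*

1. *if some observer solves the task with lag $0$, then so does $O_{N,\infty}$;*
2. *if some observer solves it with some lag, then $O_{N,\infty}$ solves it with lag $N_0$.*

*Both existence problems are PSPACE-complete on this class. They are decidable in polynomial time if the number of clocks is fixed and the constants are given in unary.*

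*Proof.* Take $N_0$ from Theorem 2, and suppose that $O_{N,\infty}$ fails with lag $0$. Proposition 1 and Theorem 1 give a $1/(N-1)$-feasible accepting path. Theorems 2 and 1 then give an $(N',\infty,0)$-conflict for every $N'\ge2$, and hence also for $N'=1$. These are conflicts for every horizon, so no observer solves the task with lag $0$.

If $O_{N,\infty}$ fails with lag $N_0$, the path has at least $N_0$ marked edges. The same argument gives conflicts for all resolutions and all lags.

The upper complexity bounds follow from Proposition 1 with $N=N_0$. For hardness, consider the reachability of a state $x$ in a timed automaton, which is PSPACE-hard [4]. Make all transitions unobservable, and add an unguarded observable loop at $x$ that resets all clocks. Let $\mathcal F=\{(x,\dots,x)\}$ and $X_f=\{x\}$. Each existence problem has a positive answer exactly when $x$ is unreachable. $\square$

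Thus a single observer, computed from $G$ and $m$ alone, serves all solvable tasks of order $m$. The next example shows that the exponent of $|G|$ cannot be lowered for $m\ge2$.

**Example 4.** Take one clock, never reset, and observable events $a_1,\dots,a_{m+1}$. There are $m$ components. Component $c$ stops at the first $a_{m+1}$. It reaches its final state $x_c$ only on words whose projection onto $\{a_c,a_{c+1}\}$ lies in $(a_c^{\,p}a_{c+1})^*$. The guard of $a_{m+1}$ is $[0,1]$ in component $1$ and $[2,2]$ in the others. For fixed $m$ we have $|G|=O(p)$ and $M=2$.

Let $\mathcal F=\{(x_1,\dots,x_m)\}$, with lag $0$. Words common to all components exist, and each has length $n=1+p+\dots+p^m$. If $N<n/2$, constant delays $1/n$ and $2/n$ give a conflict. If $N\ge n$ and $H\ge2$, equal readings force the times of $a_{m+1}$ to differ by less than $1$, so there is no conflict. The task is therefore solvable, but only with $N\ge p^m/2$. $\square$

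### B. Finite horizon for one-clock automata

Let $G$ have one clock, and put $H_0=(|\Delta|+1)M$.

**Lemma 6.** *Suppose that $(\theta,d,\theta')\in Step(\mu,\mu')$ and $d>H_0$. For all $\tilde\theta,\tilde\theta'$ in the regions of $\theta,\theta'$, there are steps $(\tilde\theta,\tilde d,\tilde\theta')\in Step(\mu,\mu')$ with $\tilde d$ arbitrarily large.*

*Proof.* Cut the step into segments at its unobservable resetting transitions. If the clock exceeds $M$ at some moment, we can wait there for as long as we wish. Otherwise each segment lasts at most $M$, so at least $|\Delta|+2$ segments have positive duration. Two of the first $|\Delta|+1$ of them end with the same transition, and the part between these two firings can be repeated. In both cases we obtain arbitrarily long steps from $\theta$ to $\theta'$.

A segment remains legal if its clock values are transformed by an increasing bijection of $\mathbb R_{\ge0}$ that fixes the integers. Its duration changes by less than $2$. Apply one such map to the first segment to obtain $\tilde\theta$, and another to the last segment to obtain $\tilde\theta'$. If there is only one segment, the clock ends above $M$. Then $\theta'\in\{0,M+1\}$, and the second map is not needed. $\square$

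**Theorem 4.** *Fix $m$, let $G$ be any one-clock TFA, and let $N\ge N_0$. If an observer with finite horizon solves a task of order $m$ with lag $0$, then so does $O_{N,H_0}$. If one solves it with some lag, then $O_{N,H_0}$ solves it with lag $N_0$. For unary constants, both existence problems restricted to finite horizons are decidable in polynomial time.*

*Proof.* Modify $\mathcal G$ by keeping only the edges with $s\subseteq[0,H_0]$ and adding *long edges*. A long edge joins $(\mu_c,r_c)_c$ to $(\mu'_c,r'_c)_c$ if each $c$ has a step from $r_c$ to $r'_c$ of duration greater than $H_0$. The rules on modes and marks are those of Definition 7. In $S(\pi,\varepsilon)$, a long edge has the dummy delay $d_i=0$ and no type constraints.

Lemmas 3 and 4 and Theorem 2 hold for this graph with the same proofs. The "only if" proof of Theorem 1 turns an $(N,H_0,K)$-conflict into a $1/(N-1)$-feasible accepting path. Conversely, for $N'\ge2$, its "if" proof turns a $1/(N'-1)$-feasible accepting path with $K$ marked edges into an $(N',H,K)$-conflict for every finite $H$. On long edges it uses Lemma 6 to choose delays above $H$. The argument of Theorem 3 now applies. $\square$

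### C. Two surviving clocks

**Theorem 5.** *Both existence problems are undecidable for tasks of order $2$ on two-clock TFA, with or without the restriction to finite horizons. The resolution needed for solvable tasks has no computable bound. These statements hold even when:*

- *there is one event, it is observable, and consecutive events are between $10$ and $30$ time units apart;*
- *all guards are closed and all resets are to $0$;*
- *the TFA is deterministic apart from having two initial states;*
- *the two states to be told apart are never both consistent with one exact observation.*

*Proof.* We reduce from halting of a deterministic two-counter machine started with empty counters [23].

*Step 1: a program on two real registers.* A program is a finite graph of out-degree at most $2$. Its edges act on $(\alpha,\beta)\in[0,1]^2$, initially $(0,0)$, by these instructions:

| Instruction | Effect |
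|---|---|
| skip | none |
| zero | requires $\beta=0$ |
| one | $\beta:=1$ |
| guess | $\alpha:=$ any value in $[0,1]$ |
| add | $\beta:=\beta+\alpha$ |
| sub | $\beta:=\beta-\alpha$ |

Results must stay in $[0,1]$. In an *$\eta$-run*, each add and sub may err by at most $\eta$. A $0$-run is called *exact*.

The program has a *main node* for each machine state. After $k$ machine steps, counters $c_1,c_2$ are represented by $\beta=0$ and $\alpha=1/n$, where $n=2^{c_1}3^{c_2}5^{k+1}$. The initial value is produced by the sequence one, guess, sub$^5$, zero. For $p\le3$, the sequence
$$\operatorname{scale}(p,q):\quad \text{add}^p,\ \text{guess},\ \text{sub}^q,\ \text{zero}$$
multiplies $\alpha$ by $p/q$, because a wrong guess blocks before the sequence ends.

The counter with prime $p\in\{2,3\}$ is incremented by $\operatorname{scale}(1,5p)$. To test it, execute the instruction one and enter a cycle of $p$ sub edges, with a zero edge leaving each node of the cycle. An exact run can leave only after $n$ subtractions, so the exit reveals $n\bmod p$. If $p\mid n$, decrement by $\operatorname{scale}(p,5)$. Otherwise apply $\operatorname{scale}(1,5)$ and take the machine's zero branch.

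Finally, from each non-halting main node, the sequence add, zero leads to a new node $err$. No exact run reaches $err$, since $\alpha>0$ at main nodes. We also have two further properties.

(i) *If the machine halts, then for some $\eta>0$ no $\eta$-run reaches $err$.* In this case all exact runs are shorter than some $T$. Suppose that $\eta$-runs reach $err$ for a sequence $\eta\to0$, and truncate them to at most $T$ instructions. Along a subsequence they follow the same edges and their register values converge. All instructions define closed relations, so the limit is an exact run. It either reaches $err$ or has length $T$, a contradiction.

(ii) *If the machine does not halt, exact runs reach non-halting main nodes with arbitrarily small $\alpha$.* This follows from the factor $5^{k+1}$.

*Step 2: the TFA.* The TFA is a disjoint union of components $A$ and $B$, which hold $\alpha$ and $\beta$ respectively. The *offset* of the $i$-th event is its time minus $20i$. Events are grouped in rounds of seven slots. Within a round, write $a_j$ and $b_j$ for the offsets at slot $j$ in $A$ and in $B$.

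Each component uses a *reference clock* and a *register clock*. Each clock is reset once per round, at a fixed slot. The discrete state records the position in the program, the slot, and whether this is the first round. At an event, a clock therefore equals a known integer, plus the current offset, minus the offset at its last reset.

The reference clock is reset only at offset $0$. Its guard can thus confine the current offset to any of the intervals used below. The value of the register is the offset at the last reset of the register clock, initially $0$. An equality guard on that clock can thus require the current offset to equal the register.

At slot 1 the offset must lie in $[-7,-5]$, $[-1,1]$ or $[5,7]$. The outer intervals select the first or the second outgoing edge of the current node, if present. The middle interval selects a *waiting round*, which executes skip and stays at the node. At all other slots the offset must lie in $[-3,3]$. In addition:

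| Slot | Component | Requirement | Clock reset |
|---|---|---|---|
| 4 | $B$ | $b_4\in[0,1]$ | register |
| 5 | $A$ | $a_5\in[0,1]$ | register |
| 6 | $A$ | $a_6=0$ | reference |
| 7 | $B$ | $b_7=0$ | reference |

The new register values are $\alpha'=a_5$ and $\beta'=b_4$. The selected instruction adds the following guards, where $\alpha,\beta$ are the old values.

| Instruction | Guards in $A$ | Guards in $B$ |
|---|---|---|
| skip | $a_5=\alpha$ | $b_4=\beta$ |
| zero | $a_5=\alpha$ | $b_4=\beta,\ b_4=0$ |
| one | $a_5=\alpha$ | $b_4=1$ |
| guess | none | $b_4=\beta$ |
| add | $a_2=0,\ a_4=\alpha,\ a_5=\alpha$ | $b_2=\beta$ |
| sub | $a_2=\alpha,\ a_4=0,\ a_5=\alpha$ | $b_2=\beta$ |

A completed round that leads to $err$ ends in a terminal state $err_A$ or $err_B$. The task is $\mathcal F=\{(err_B,err_A)\}$ with $X_f=X$. The first three restrictions in the theorem hold by construction.

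*Step 3: if the machine halts, an observer exists.* Consider an $(N,30,0)$-conflict with $N\ge2$. Call $\sigma_j=b_j-a_j$ the *skew*. It starts at $0$ and changes by less than $1/N$ from one event to the next. Since $b_7=0$, we have $|\sigma_7|\le3$. Hence $|\sigma_1|<4$ in every round. The three intervals of slot 1 are at distance at least $4$ from one another, so both evolutions make the same selections.

In an add round, $\sigma_2=\beta$ and $\beta'=\alpha+\sigma_4$. In a sub round, $\sigma_2=\beta-\alpha$ and $\beta'=\sigma_4$. In both cases the error is $|\sigma_4-\sigma_2|<2/N$. All other instructions are executed exactly, and waiting rounds change neither register.

Deleting the waiting rounds gives a $(2/N)$-run to $err$. By (i), this is impossible for large $N$. Then $O_{N,30}$ solves the task with lag $0$.

For two evolutions with the same exact observation, the skew is always $0$, so this argument would give an exact run to $err$. This proves the last restriction in the theorem, whether or not the machine halts.

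*Step 4: if the machine does not halt, no observer exists.* Fix $N$ and put $\eta=1/(4N)$. By (ii), take an exact run to a non-halting main node with $\alpha\le\eta$. Extend it to $err$ by an erroneous add with result $0$, followed by zero.

We realize this run by two evolutions. In each round the skew has a value $\sigma$ at slots 1 and 2, inherited from the previous round, and a value $\sigma'$ at slots 3 to 7. We keep $\sigma,\sigma'\in[-1,1]$ and $|\sigma'-\sigma|\le\eta$.

Choose $a_1\in\{-6,0,6\}$ according to the selection. Put $a_2=\alpha$ for sub and $a_2=0$ otherwise, and set
$$a_3=a_2+\tfrac1{2N},\qquad b_4=\beta',\qquad a_5=\alpha',\qquad a_6=0,\qquad b_7=0.$$
The skew determines the other offsets, and all lie in the required intervals. The two delays between slots 2 and 3 both lie in the cell $(20,20+1/N)$. All other corresponding delays are equal.

Only add and sub constrain the skew:

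- add needs $\sigma=\beta$ and $\sigma'=\beta'-\alpha$;
- sub needs $\sigma=\beta-\alpha$ and $\sigma'=\beta'$.

For an exact instruction these give $\sigma'=\sigma\in[0,1]$. For the final add they give $\sigma=0$ and $\sigma'=-\alpha$, which is allowed. Before each instruction, waiting rounds bring the skew to the required value in increments of at most $\eta$. Further waiting rounds make the age as large as desired. Hence an $(N,\infty,K)$-conflict exists for all $N$ and $K$.

Steps 3 and 4 prove undecidability. A computable bound on the resolution would decide halting, by Proposition 1. $\square$

**Corollary 1.** *The following are undecidable:*

1. *whether a two-clock TFA that is diagnosable from exact observations has a delay observer solving the diagnosis task with some lag;*
2. *whether the languages of two deterministic two-clock timed automata over one letter are separated by an event-recording automaton with rational constants.*

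*Proof.* For 1, add unguarded loops at $err_A$ and $err_B$, and let $err_B$ be the only faulty state. The selection argument of Step 3 applies to an evolution in $B$ paired with any other evolution. So the second member of a conflict must reach $err_A$. Steps 3 and 4 now apply, with the loops supplying any required age.

For 2, let $A$ and $B$ accept in $err_A$ and $err_B$, and prefix both by an event at time $0$. Over one letter, an event-recording automaton tests only the delay since the preceding event, and it can be determinized [24]. A separator with rational constants therefore exists exactly when some observer with finite horizon solves the task of Theorem 5 with lag $0$. $\square$

## VII. Conclusions and future work

For delay observers and tasks of fixed order, Assumption RO can be relaxed by exactly one clock. With one surviving clock, rounding reduces to difference constraints, and a polynomial resolution is as good as any finer one. With two, an evolution can hold a real number exactly while its timing shifts against that of another evolution. This permits arithmetic and makes existence undecidable.

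Three questions remain open here. The constant $c_m$ comes from a parity automaton and is large, so a direct bound for $m=2$ would be useful in practice. Theorem 4 is proved only for one clock, and we have not settled the finite-horizon problem for several clocks under RO(1). Finally, we have bounded the resolution of a uniform grid, and nonuniform partitions may need far fewer intervals.
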